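\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ham}{\mathrm{Ham}_c}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mnorm}[1]{\left\Vert #1\right\Vert_{\mathrm m}}
\newcommand{\Fin}{F_{\mathrm{in}}}
\newcommand{\Fout}{F_{\mathrm{out}}}
\newcommand{\Gin}{G_{\mathrm{in}}}
\newcommand{\Gout}{G_{\mathrm{out}}}

\begin{document}
\title{An exact catalytic entropy theorem for Hamiltonian mechanics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamiltonian flows preserve volume, but they also obey further constraints, such as Gromov's non-squeezing theorem. We determine how these constraints affect the catalytic form of the second law. Let $\rho,\rho'$ be continuous, everywhere positive densities on $\R^{2n}$ with finite Gibbs entropies $H(\rho)<H(\rho')$. We show that there are a catalyst $\sigma$ with a \emph{single degree of freedom} and a smooth time-dependent Hamiltonian whose flow takes $\rho\otimes\sigma$ to a density with marginals \emph{exactly} $\rho'$ and $\sigma$. Under additional conditions on the tails of $\rho$ and $\rho'$, finitely many harmonic oscillators in thermal equilibrium also serve as an exact catalyst. We then consider bounded continuous densities of finite entropy that live on connected domains $X,Y$ and are not rearrangements of each other. For these, a canonical transformation with an everywhere positive catalyst on $\R^{2k}$ exists if and only if the entropy increases and $X\times\R^{2k}$ embeds symplectically into $Y\times\R^{2k}$. The rank condition of the quantum theorem thus becomes the stabilized embedding problem of symplectic topology.
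\end{abstract}

\section{Introduction and results}
The catalytic entropy conjecture (CEC) was posed in Ref.~\cite{Boes}, proved in approximate form in Ref.~\cite{Wilming21}, and proved exactly by Wilming in Ref.~\cite{Wilming22}. It concerns two finite-dimensional density matrices $\rho,\rho'$ with different spectra. A unitary can turn $\rho\otimes\sigma$ into a state with marginals $\rho'$ and $\sigma$, for a suitable finite-dimensional catalyst $\sigma$, precisely when
\begin{align}\label{eq:cec}
H(\rho)<H(\rho')\quad\text{and}\quad \mathrm{rank}(\rho)\leq\mathrm{rank}(\rho').
\end{align}
The same holds for finite probability vectors and permutations.

Here we ask the same question in Hamiltonian mechanics, the setting for which Gibbs defined his entropy. The discrete theorem does not carry over by coarse-graining. A smooth flow cannot cut phase space into cells, and an exact marginal now amounts to infinitely many conditions. Moreover, Hamiltonian flows are more rigid than general volume-preserving ones: they cannot squeeze a ball into a narrower cylinder over a plane of conjugate coordinates \cite{Gromov}. One could therefore expect additional second laws.

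A \emph{state} on $\R^{2n}$ will be a probability density $\rho$ that is continuous and positive on a connected open set $X$ and vanishes elsewhere. We assume $X=\intr\overline X$ and call $X$ the \emph{domain} of $\rho$. The state is \emph{faithful} if $X=\R^{2n}$. Its entropy $H(\rho)=-\int\rho\ln\rho$ is called finite if the integral converges absolutely. We write $|A|$ for the volume of a set $A$. Two densities are \emph{rearrangements} of each other if $|\{\rho>t\}|=|\{\rho'>t\}|$ for all $t>0$. A \emph{Hamiltonian diffeomorphism} of $\R^{2m}$ is the time-one map of a smooth Hamiltonian on $[0,1]\times\R^{2m}$ whose flow exists for all initial conditions. Equality of marginals means equality as measures.

\begin{theorem}[Hamiltonian CEC]\label{thm:main}
Let $\rho,\rho'$ be faithful states on $\R^{2n}$ with finite entropies. If $H(\rho)<H(\rho')$, there are a smooth faithful state $\sigma$ on $\R^2$ and a Hamiltonian diffeomorphism $\Phi$ of $\R^{2n}\times\R^2$ such that
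\begin{align}\label{eq:cat}
\Phi_*(\rho\otimes\sigma)\quad\text{has marginals}\quad \rho'\ \text{and}\ \sigma .
\end{align}
Conversely, suppose that $\rho,\rho'$ are bounded and are not rearrangements of each other. Then \eqref{eq:cat} implies $H(\rho)<H(\rho')$, for any probability density $\sigma$ on any $\R^{2k}$ and any volume-preserving diffeomorphism $\Phi$.
\end{theorem}

Thus one particle on a line suffices, however large the system and however small the entropy gap. The catalyst is an explicit local Maxwellian with a position-dependent temperature. Its density is unbounded and may have heavy tails. The converse makes no assumption on $\sigma$, so these tails cannot serve as a sink for entropy.

Symplectic rigidity appears once the states are allowed to vanish. We say that a faithful state $\sigma$ on $\R^{2k}$ \emph{catalyses} $\rho\to\rho'$ if \eqref{eq:cat} holds for a canonical transformation of the occupied region, that is, for a smooth symplectic embedding $\Phi:X\times\R^{2k}\to\R^{2n}\times\R^{2k}$.

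\begin{theorem}[General domains]\label{thm:domains}
Let $\rho,\rho'$ be bounded states on $\R^{2n}$ with domains $X,Y$ and finite entropies that are not rearrangements of each other, and let $k\geq1$. Then some faithful state on $\R^{2k}$ catalyses $\rho\to\rho'$ if and only if
\begin{align}\label{eq:laws}
H(\rho)<H(\rho')\quad\text{and}\quad X\times\R^{2k}\ \text{embeds symplectically into}\ Y\times\R^{2k}.
\end{align}
\end{theorem}

The second condition sees only the domains. All other features of the two densities enter through the entropy alone. The next result replaces the tailored catalyst by an ordinary finite heat bath.

\begin{theorem}[Finite heat baths]\label{thm:bath}
Let $\rho,\rho'$ be faithful states on $\R^{2n}$ that tend to zero at infinity and have finite entropies $H(\rho)<H(\rho')$. Suppose that
\begin{align}\label{eq:tails}
\limsup_{t\to0}\frac{|\{\rho>t\}|}{|\{\rho'>t\}|}<1 .
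\end{align}
Then for all sufficiently large $k$ and every Gaussian density $\sigma$ on $\R^{2k}$, there is a Hamiltonian diffeomorphism satisfying \eqref{eq:cat}.
\end{theorem}

In particular, $\sigma$ can be the Gibbs state of $k$ harmonic oscillators at any temperature. If $\rho$ and $\rho'$ are Gaussian, the limit in \eqref{eq:tails} is $e^{H(\rho)-H(\rho')}$, so the condition is automatic. Some condition on the tails is needed in general. Indeed, by H\"older's inequality a density $\omega$ with Gaussian marginals has $\int\omega^\alpha<\infty$ for all $0<\alpha<1$. A state with $\int\rho^\alpha=\infty$ therefore cannot be made Gaussian using a Gaussian catalyst.

All three theorems rest on one statement about marginals. For an integrable function $f\geq0$ on a set $U$, put
\begin{align}
\Lambda_{f|U}(t)=\int_U\min(f,t)=\int_0^t|\{z\in U: f(z)>s\}|\,ds ,
\end{align}
and omit $U$ when it is the whole space. This function is concave and increases to $\int_Uf$. If $\int_Uf=\int_Ug$, the inequality $\Lambda_{f|U}\leq\Lambda_{g|U}$ expresses that $f$ majorizes $g$. We say that $f$ \emph{strictly majorizes} $g$ on $U$ if the integrals agree and
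\begin{align}\label{eq:strict}
\Lambda_{f|U}(t)<\Lambda_{g|U}(t)\quad\text{for all finite $t$ with }0<t\leq\sup\nolimits_Ug .
\end{align}
For $t\geq\sup_Ug$ the difference of the two sides is $\int_U(f-t)_+$. Hence \eqref{eq:strict} implies the strict inequality for all $0<t<\sup_Uf$, and the weak inequality for all $t$. Finally, we call an open set $\Omega$ \emph{one-ended} if it is connected and each of its compact subsets lies in a compact $K\subset\Omega$ with $\Omega\setminus K$ connected.

\begin{lemma}[Exact marginals]\label{lem:main}
Let $n,k\geq1$ and let $\Omega\subseteq\R^{2n}\times\R^{2k}$ be a one-ended open set of infinite volume. Let $f,g$ be continuous, positive and integrable on $\Omega$, and suppose that $f$ strictly majorizes $g$. Put $g_\infty=\inf_K\sup_{\Omega\setminus K}g$, where $K$ runs over the compact subsets of $\Omega$, and assume that
\begin{align}\label{eq:T}
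f\ \text{is unbounded,}\quad\text{or}\quad g_\infty<\sup\nolimits_{\Omega\setminus K}f\ \text{ for every such }K.
\end{align}
Then there is a symplectomorphism $\Psi$ of $\Omega$ such that $f\circ\Psi$ and $g$, extended by zero, have the same marginals on $\R^{2n}$ and on $\R^{2k}$.
\end{lemma}

This lemma reduces the construction of a flow to inequalities between functions of one variable. We prove it in Section~\ref{sec:proof}. The catalysts that satisfy those inequalities are constructed in the appendix.

\section{Symplectic rigidity}\label{sec:rigidity}
Non-squeezing has been discussed as a physical constraint on classical ensembles, for instance as an analogue of the uncertainty principle \cite{deGosson} and in reaction dynamics \cite{Wiggins}. In the other direction, Katok \cite{Katok} showed that a Hamiltonian flow can carry a set onto any other set of the same volume, up to an error of arbitrarily small measure. The part that must be left out is studied in Ref.~\cite{Sackel}. Katok's result makes rigidity invisible in approximate state transitions, and his construction is one of our tools. It gives no exact statement, and Theorem~\ref{thm:domains} shows that the exact problem has a different answer.

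For $n=1$ and simply connected $X,Y$, each domain is symplectomorphic to a disc or to the plane \cite{GreeneShiohama}. By Gromov's theorem, the embedding condition in \eqref{eq:laws} is then equivalent to $|X|\leq|Y|$. We recover \eqref{eq:cec} with area in place of rank, and it is non-squeezing that enforces the rank condition.

For $n\geq2$ the embedding condition is the \emph{stabilized embedding problem}, whose study began with Guth's work \cite{Guth}. It is no longer a comparison of volumes. Write
\begin{align}
\mathcal E(a,b)=\{(z_1,z_2)\in\R^2\times\R^2:\ \pi|z_1|^2/a+\pi|z_2|^2/b<1\},\qquad \mathcal B(\mu)=\mathcal E(\mu,\mu).
\end{align}
The cylinder $X=\mathcal E(1,\infty)$ and the ball $Y=\mathcal B(\mu)$ satisfy the embedding condition if $\mu>3$ and violate it if $\mu<3$ \cite{HindKerman,PelayoSharp}. So a state that occupies an infinite volume can be confined exactly to a bounded region, but the size of that region has a lower limit however small the entropy is.

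For uniform distributions on ellipsoids the threshold can be given in full. Let $c(a)$ be the infimum of those $\mu$ for which $\mathcal E(1,a)$ embeds symplectically into $\mathcal B(\mu)$, and let $\tau$ be the golden ratio. McDuff and Schlenk \cite{McDuffSchlenk} computed $c$. On $[1,\tau^4]$ its graph is an infinite staircase governed by the Fibonacci numbers. After stabilization with $\R^{2k}$, $k\geq1$, the infimum is unchanged for $a\leq\tau^4$ \cite{CGHind}. For $a>\tau^4$ it is at most $3a/(a+1)<\sqrt a$ \cite{Hind,PelayoHofer}, and this bound is sharp \cite{McDuffSiegel}.

\begin{corollary}\label{cor:stairs}
Let $\rho$ and $\rho'$ be uniform on $\mathcal E(1,a)$ and $\mathcal B(\mu)$, with $a\geq1$. Put $\mu_*=c(a)$ for $a\leq\tau^4$ and $\mu_*=\sqrt a$ for $a>\tau^4$. If $\mu>\mu_*$, every faithful state catalyses $\rho\to\rho'$, including that of one thermal oscillator. If $\mu<\mu_*$, no faithful state does.
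\end{corollary}

For example, $c(2)=2$. For $a=2$ and $\sqrt2<\mu<2$ the transition is therefore impossible with a faithful catalyst, although entropy and volume both increase. On the other hand $c(7)=8/3$. For $a=7$ and $\sqrt7<\mu<8/3$ the catalyst puts the system into a ball that no canonical transformation of the system alone can put it into.

\section{Open problems}
Theorem~\ref{thm:domains} assumes that the catalyst is faithful. Its sufficiency proof also works with $C\times\R^2$ in place of $\R^{2k}$, for any connected open $C\subseteq\R^{2l}$. This leaves a geometric question: is there such a $C$ for which $X\times C$ embeds into $Y\times C$, where $X$ is a ball and $Y$ a narrower cylinder? We do not know whether non-squeezing survives every catalyst of this kind.

Our converse does not cover pairs of states that are rearrangements of each other. In quantum theory the corresponding states are unitarily equivalent, but here they need not be related by a canonical transformation. Lemma~\ref{lem:converse} below shows that the final state must then be exactly $\rho'\otimes\sigma$. It remains to decide when this can happen.

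Finally, our Hamiltonians are smooth but otherwise unrestricted, and we give no bounds on their derivatives. It would be valuable to know what can be achieved exactly with a kinetic term and a time-dependent potential.

\section{The proof}\label{sec:proof}
We work in $\R^{2m}=\R^{2n}\times\R^{2k}$. The \emph{fibres} are the sets $\{y\}\times\R^{2k}$ and $\R^{2n}\times\{c\}$, each with its Lebesgue measure. A set is \emph{fibre-null} if it meets every fibre in a null set. For a bounded Borel function $u$ with bounded support, $\mnorm{u}$ denotes the supremum over all fibres of the modulus of the integral of $u$ over the fibre. For an open set $W$, we write $\Ham(W)$ for the group generated by the flows of Hamiltonians with compact support in $W$.

The map $\Psi$ in Lemma~\ref{lem:main} is built by fixing it on larger and larger compact sets. On each of them we match the marginals up to a small uniform error, and we pass this error on to the region that is still free. Strict majorization leaves room to do so indefinitely. We first describe the compact sets.

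\begin{definition}
A set $L\subset\Omega$ is \emph{admissible} if it is a compact connected region with smooth, fibre-null boundary and $\R^{2m}\setminus L$ is connected.
\end{definition}

\begin{lemma}\label{lem:top}
Every compact subset of a one-ended $\Omega$ lies in the interior of an admissible set. If $L$ is admissible and $O\supset L$ is open and connected, then $O\setminus L$ is connected.
\end{lemma}
\begin{proof}
Enlarge the given set to a connected compact set $K_0\subset\Omega$. Choose a compact neighbourhood $K\subset\Omega$ of $K_0$ with $\Omega\setminus K$ connected. Every component of $\R^{2m}\setminus K$ meets $\Omega\setminus K$, so $\R^{2m}\setminus K$ is connected.

By Weierstrass approximation there is a polynomial of the form $P=p^2+|z|^2/R^2$ with $P<1$ on $K_0$ and $P>2$ outside $K$. Pick a regular value $\lambda\in(1,2)$, take the component of $\{P\leq\lambda\}$ containing $K_0$, and add the bounded components of its complement. These lie in $K$. The boundary is fibre-null because $P-\lambda$ restricts to a non-zero polynomial on each fibre.

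For the second claim, $O$ and $\R^{2m}\setminus L$ are connected open sets whose union is $\R^{2m}$. Their intersection is connected by the Mayer--Vietoris sequence.
\end{proof}

Fix linear symplectic coordinates on $\R^{2m}$ such that no coordinate function is constant on any fibre. A generic choice has this property. Boxes and cubes will always refer to these coordinates. The next lemma is Katok's \cite{Katok}. We include the argument because we need the precise form (a).

\begin{lemma}\label{lem:katok}
(a) Let $\mathcal Q$ be a finite family of congruent boxes from one grid, connected through common faces. Shrink all boxes about their centres by the same factor less than one. For every permutation of $\mathcal Q$ there is an element of $\Ham(\intr\bigcup\mathcal Q)$ that permutes the shrunken boxes accordingly, by translations.

(b) Let $W$ be open and connected and let $A,A'\subset W$ have the same finite volume. Then $|\psi(A)\,\triangle\,A'|$ can be made arbitrarily small with $\psi\in\Ham(W)$.
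\end{lemma}
\begin{proof}
For (a) it suffices to exchange two neighbours by a flow supported in the interior of their union. They have the form $S_1\times T$ and $S_2\times T$, with adjacent rectangles $S_1,S_2$ in one plane of conjugate coordinates. There is a compactly supported diffeomorphism of $\intr(S_1\cup S_2)$ that exchanges the shrunken rectangles by translations. Moser's argument on their connected complement makes it area-preserving. Like every compactly supported area-preserving diffeomorphism of a disc, it is then generated by a compactly supported Hamiltonian \cite{McDuffSalamon}. Multiply this Hamiltonian by a cut-off function on $\intr T$ that equals one near the shrunken copy of $T$.

For (b), note that each compact subset of $W$ lies in a connected compact subset of $W$. The cubes of a fine grid that meet the latter lie in $W$ and are connected through faces. Approximate $A$ and $A'$ by unions of equally many of these cubes and apply (a).
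\end{proof}

We now pass from approximation in measure to an approximation that holds uniformly on all fibres.

\begin{lemma}[Approximate marginals]\label{lem:approx}
Let $V$ be bounded, open and connected, with fibre-null boundary. Let $w$ be continuous and positive on $\overline V$ and let $\epsilon>0$. There is $\delta>0$ with the following property. If $u$ is continuous and positive on $\overline V$ and
\begin{align}\label{eq:almost}
\Lambda_{u|V}\leq\Lambda_{w|V}+\delta,\qquad \Big|\int_Vu-\int_Vw\Big|\leq\delta,
\end{align}
then $\mnorm{(u\circ\psi-w)\ind_V}\leq\epsilon$ for some $\psi\in\Ham(V)$.
\end{lemma}
\begin{proof}
For a function $x$ on $V$, or a finite vector $x$, let $\bar x$ be its mean and let $\phi_x(t)$ be the mean of $|x-\bar x-t|-|t|$. The function $\phi_x$ is non-negative, and it is positive exactly when $t$ lies strictly between the extreme values of $x-\bar x$. It satisfies $\phi_{\theta x}\leq\theta\phi_x$ for $0<\theta<1$. For vectors of equal length, $\phi_y\leq\phi_x$ implies that $y-\bar y$ is a convex combination of permutations of $x-\bar x$. This is the Hardy--Littlewood--P\'olya theorem combined with Birkhoff's theorem \cite{Marshall}.

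Choose $\theta$ close to one and $\delta$ small, so that $\tilde w=\bar u+\theta(w-\bar w)$ satisfies $\mnorm{(\tilde w-w)\ind_V}\leq\epsilon/2$. If $w$ is not constant, $\phi_w$ has a positive minimum on
\[
I=\sqrt\theta\,[\min w-\bar w,\ \max w-\bar w].
\]
Since $|u-t|=u+t-2\min(u,t)$, a further decrease of $\delta$ ensures that \eqref{eq:almost} implies $\phi_u>\theta\phi_w$ on $I$. This fixes $\delta$. We show that $\mnorm{(u\circ\psi-\tilde w)\ind_V}$ can now be made arbitrarily small.

Take the cubes $Q_1,\dots,Q_N$ of a fine grid that meet a large connected compact subset of $V$. The uncovered part of $V$ has uniformly small measure on all fibres. Indeed, the fibre measures of closed neighbourhoods of $\partial V$ are upper semicontinuous and decrease to zero, so Dini's theorem applies.

Let $x_i,y_i$ be the values of $u,w$ at the centre of $Q_i$. If the cubes are small enough and cover enough of $V$, then $\phi_x>\theta\phi_y\geq\phi_{\theta y}$ on $I$, and $\phi_{\theta y}=0$ outside $I$. Hence $\phi_{\theta y}\leq\phi_x$, which is also true if $w$ is constant. By rational approximation there are permutations $\pi_1,\dots,\pi_\ell$ such that
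\begin{align}\label{eq:average}
\frac1\ell\sum_{j=1}^\ell x_{\pi_j(i)}\quad\text{is as close as we wish to}\quad \bar x+\theta(y_i-\bar y)\quad\text{for all }i .
\end{align}
The right-hand expression is uniformly close to $\tilde w$ on $Q_i$.

Cut every cube along the first coordinate into $\ell p$ equal slabs. Send slab $j$ of $Q_i$ to slab $j$ of $Q_{\pi_j(i)}$, reading the index of $\pi$ modulo $\ell$. This permutes the slabs, and we let $\psi$ realize the permutation as in Lemma~\ref{lem:katok}(a). On the shrunken slabs of $Q_i$, the function $u\circ\psi$ is uniformly close to a periodic step function of the first coordinate. The mean of this step function is the average in \eqref{eq:average}, and its period is $O(1/p)$.

The first coordinate is non-constant on the fibres. Replacing the step functions by their means therefore changes all fibre integrals by $O(1/p)$, uniformly. The gaps between the shrunken slabs lie in thin neighbourhoods of finitely many coordinate hyperplanes, each transverse to all fibres. Their contribution tends to zero uniformly as the shrinking factor tends to one.
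\end{proof}

The remaining error can be moved outside the region in which it arose.

\begin{lemma}\label{lem:correct}
Let $L\subset\Omega$ be admissible, with $\Omega$ connected. There are a compact set $S\subset\Omega\setminus L$ and a constant $C$ with the following property. If $e$ is bounded, vanishes outside $L$ and has continuous marginals, then there is a continuous $r$ supported in $S$ that has the same marginals as $e$ and satisfies $\Vert r\Vert_\infty\leq C\mnorm{e}$.
\end{lemma}
\begin{proof}
A non-empty intersection of $\Omega$ with a fibre is open in the fibre, so it cannot lie in $L$. Hence the two projections of $U=\Omega\setminus L$ contain those of $L$. They are open and connected. By subtracting $\int e$ times a fixed bump function in $U$ of integral one, we may assume that both marginals $e_1,e_2$ have integral zero. They are supported in fixed compact subsets of the projections of $U$.

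Cover the first of these compact sets by finitely many open balls $O_j\subset\R^{2n}$ with connected union. Choose them so that $\overline{O_j}\times\operatorname{supp}b_j\subset U$ for bump functions $b_j$ on $\R^{2k}$ of integral one. Split $e_1$ with a partition of unity, and transfer the integrals of the pieces along a spanning tree of overlaps using fixed bump functions. This gives $e_1=\sum_je^j$, where $e^j\in C_c(O_j)$ has integral zero and depends linearly and boundedly on $e_1$. The function $\sum_je^j\otimes b_j$ has marginals $e_1$ and $0$. Treat $e_2$ in the same way.
\end{proof}

The central step enlarges the fixed region while keeping strict majorization outside it.

\begin{lemma}[Extension]\label{lem:step}
Let $\Omega$ be one-ended and of infinite volume, and let $f,g$ be continuous, positive, integrable functions satisfying \eqref{eq:T}. Let $L$ be admissible or empty, and suppose that $f$ strictly majorizes $g$ on $U=\Omega\setminus L$. Let $K$ be admissible with $L\subset\intr K$.

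Then there are an admissible $L_+$ with $K\subset\intr L_+$, a map $\psi\in\Ham(U)$, and a continuous positive $g_+$ that equals $g$ outside a compact subset of $U_+=\Omega\setminus L_+$, such that:
\begin{enumerate}
\item[(i)] $K\subset\psi(L_+)$;
\item[(ii)] $f\circ\psi$ strictly majorizes $g_+$ on $U_+$;
\item[(iii)] $(f\circ\psi)\ind_{L_+\setminus L}+g_+\ind_{U_+}$ has the same marginals as $g\ind_U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $F_0=\Lambda_{f|K\setminus L}$, $F_1=\Lambda_{f|\Omega\setminus K}$, $F=F_0+F_1$ and $D=\Lambda_{g|U}-F$. Then $D\geq0$, and $D>0$ on $(0,\sup_Uf)$.

\emph{Step 1: the choice of $L_+$.}
If $f$ is unbounded, put $b=\max_Kf$ and $\Theta=0$. If $f$ is bounded, note that it has infimum zero on the connected set $\Omega\setminus K$, which has infinite volume. By \eqref{eq:T} there is a closed ball $B\subset\Omega\setminus K$ on which $g_\infty<f<\sup_{\Omega\setminus K}f$. In this case put $b=\max_Bf$ and $\Theta=\Lambda_{f|B}/\int_Bf$.

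In both cases let $a=\min(b,\min_Kf)$, so that $D>0$ on $[a,b]$. Choose an admissible $L_+$ with $K\subset\intr L_+$, so large that
\[
\eta:=\int_{U_+}g<\min_{[a,b]}D .
\]
Put $s=\sup_{U_+}g$. If $f$ is bounded, we also require $\eta\leq\int_Bf$ and $s<\min_Bf$. The set $V=\intr L_+\setminus L$ is connected by Lemma~\ref{lem:top}. Let $\Gin=\Lambda_{g|V}$ and $\Gout=\Lambda_{g|U_+}$.

\emph{Step 2: deciding which values of $f$ go into $V$.}
We use a variant of the shadow construction from martingale transport \cite{Shadow,ShadowPotential}. Define
\begin{align}
\varphi=\max(F-\Gin,\ \eta\Theta)=\max(\Gout-D,\ \eta\Theta),
\end{align}
and let $\Fout$ be the least concave majorant of $\varphi$ on $[0,\infty)$. Call $t>0$ a \emph{contact point} if $\Fout(t)=\varphi(t)$. On every interval without contact points, $\Fout$ is affine.

We have $\varphi\leq\Gout$, with strict inequality for all finite $t\in(0,s]$. For the term $\Gout-D$ this is the hypothesis. For $\eta\Theta$ in the bounded case, it follows from $\eta\Theta(t)\leq\eta t/\min_Bf<\eta t/s\leq\Gout(t)$ for $t\leq s$, and from $\Gout=\eta$ beyond $s$. Hence $\Fout\leq\Gout$, and $\Fout$ increases from $0$ to $\eta$. We establish three properties of $\Fout$.

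First,
\begin{align}\label{eq:gap}
\Fout(t)<\Gout(t)\quad\text{for all finite }t\in(0,s].
\end{align}
Suppose that equality holds at such a $t$. Then $t$ lies in a maximal open interval without contact points. There $\Gout-\Fout$ is concave and non-negative with an interior zero, so it vanishes identically. The left endpoint cannot be a contact point, because $\varphi<\Gout$ on $(0,t]$. It cannot be $0$ either, because $\Gout(x)/x\to|U_+|=\infty$ as $x\to0$.

Second, $F_1-\Fout$ is concave. By the maximum principle, it suffices to find for each $t>0$ a concave function, defined near $t$, that touches $F_1-\Fout$ from above at $t$. Away from contact points, $F_1-\Fout$ is itself locally concave. At a contact point with $\varphi(t)=\eta\Theta(t)$ we use $F_1-\eta\Theta$, which is concave by the choice of $\eta$.

At any other contact point we have $\Gout(t)-D(t)>\eta\Theta(t)\geq0$. This excludes $t\in[a,b]$. In the bounded case it also excludes $t>b$, where $\Theta=1$. So $t\notin[\min_Kf,\max_Kf]$, and $F_0$ is affine near $t$. We can then use $F_1-(F-\Gin)=\Gin-F_0$.

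Third, put $\Fin=F-\Fout$. This function is concave by the second property, and $\Fin\leq\Gin$. We claim that
\begin{align}\label{eq:ends}
\Fin(t)=|V|\,t\ \text{ for small }t,\qquad \Fin(t)=\int_Vg\ \text{ for large }t .
\end{align}
Both formulas hold for $\Gin$. As $t\to0$ we have $(F-\Gin)(t)/t\to\infty$. So $\varphi=F-\Gin$ near $0$, and there are arbitrarily small contact points. At these $\Fin=\Gin$, and concavity gives the first formula. The second is immediate if $f$ is bounded. If $f$ is unbounded, then $\varphi<\eta$ everywhere and $\varphi\to\eta$, so there are arbitrarily large contact points. At these $\Fin=\Gin$ again, which gives the second formula.

The measure $-F_1''$ is the distribution of the values of $f$ on $\Omega\setminus K$ with respect to volume. Both $\Fout$ and $F_1-\Fout$ are concave, so the Radon--Nikodym theorem gives a function $\alpha$ with values in $[0,1]$ such that
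\begin{align}\label{eq:alpha}
(F_1-\Fout)(t)=\int_{\Omega\setminus K}\alpha(f)\min(f,t).
\end{align}
By \eqref{eq:ends}, $\alpha$ can be taken to have compact support in $(0,\infty)$, and $\int_{\Omega\setminus K}\alpha(f)=|L_+\setminus K|$.

\emph{Step 3: carrying this out by a flow.}
Let $S,C$ be given by Lemma~\ref{lem:correct} for $L_+$. If $s=\infty$, put $T=(0,\infty)$. Otherwise use \eqref{eq:gap} to choose $T=(0,s']$, with $s'>s$, on which $\Gout>\Fout$. Choose a compact interval $J_0\subset(0,\infty)$ that contains the support of $\alpha$ and the interval $[\frac12\min_Sg,\,2\max_Sg]$. Take it so large that the set
\[
Z=\{z\in\Omega\setminus K: f(z)\in J_0\},
\]
which has finite volume, satisfies $|Z|>|L_+\setminus K|$. Let $m_0>0$ be the minimum of $\Gout-\Fout$ on $J_0\cap T$. Fix $\epsilon>0$ with
\begin{align}\label{eq:eps}
C\epsilon<\tfrac12\min\nolimits_Sg,\qquad C\epsilon|S|<m_0/3,\qquad\text{and}\quad s+C\epsilon\leq s'\ \text{ if }s<\infty .
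\end{align}
Let $\delta$ be given by Lemma~\ref{lem:approx} for $V$, $w=g$ and $\epsilon$.

There is a set $A\subset Z$, relatively compact in $\Omega$, with $|A|=|L_+\setminus K|$ and such that
\[
d_1:=\Lambda_{f|A}-(F_1-\Fout)\quad\text{satisfies}\quad\Vert d_1\Vert_\infty<\min(\delta/2,\,m_0/3).
\]
To find it, cut $J_0$ into short intervals. From the preimage of each in $Z$, select a subset whose volume is the integral of $\alpha(f)$ over that preimage. Then replace the small part of the selection that lies outside a large compact set by an unused, relatively compact part of $Z$.

Next choose an admissible $L'$ whose interior contains $\overline A\cup L_+$. Let $J\subset(0,\infty)$ be a compact interval containing $J_0$ and $f(L')$, and let $m_1\in(0,m_0]$ be the minimum of $\Gout-\Fout$ on $J\cap T$. Lemma~\ref{lem:katok}(b) gives $\psi_1\in\Ham(\intr L'\setminus K)$ such that
\[
d_2:=\Lambda_{f|\psi_1(L_+\setminus K)}-\Lambda_{f|A}\quad\text{satisfies}\quad\Vert d_2\Vert_\infty<\min(\delta/2,\,m_1/3).
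\]
With $u=f\circ\psi_1$ we now have
\begin{align}
\Lambda_{u|V}=\Fin+d_1+d_2,\qquad \Lambda_{u|U_+}=\Fout-d_1-d_2 .
\end{align}
Together with $\Fin\leq\Gin$ and \eqref{eq:ends}, the first identity verifies \eqref{eq:almost}. Hence there is $\psi_2\in\Ham(V)$ such that $e=(g-u\circ\psi_2)\ind_V$ has $\mnorm{e}\leq\epsilon$. The marginals of $e$ are continuous by dominated convergence, because $\partial V$ is fibre-null. Let $r$ be given by Lemma~\ref{lem:correct}, and put
\[
\psi=\psi_1\circ\psi_2,\qquad g_+=g+r .
\]

\emph{Step 4: verification.}
By \eqref{eq:eps}, $g_+$ is positive. Property (i) holds because $\psi_2$ preserves $L_+$ and $\psi_1$ fixes $K$. Property (iii) holds because $r$ and $e$ have the same marginals. Integrating it shows that $f\circ\psi$ and $g_+$ have equal integrals over $U_+$.

Let $d_3=\Lambda_{g_+|U_+}-\Gout$, so that $\Vert d_3\Vert_\infty<m_0/3$. Since $f\circ\psi=u$ on $U_+$,
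\[
\Lambda_{g_+|U_+}-\Lambda_{f\circ\psi|U_+}=(\Gout-\Fout)+d,\qquad d=d_1+d_2+d_3,
\]
and $d(t)\to0$ as $t\to\infty$. On $J_0$ we have $|d|<m_0$.

Each of $d_1,d_3$ compares two distributions of values in $J_0$ with equal total volume. So each vanishes below $J_0$ and is constant above it. The same holds for $d_2$ with $J$ in place of $J_0$. Therefore $d=d_2$ below $J_0$, and $d=d_2-d_2(\infty)$ above $J_0$. It follows that $|d|<m_1$ on $J\setminus J_0$ and $d=0$ outside $J$. The difference displayed above is thus positive on all of $T$. By \eqref{eq:eps}, this proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $(C_j)$ be an exhaustion of $\Omega$ by compact sets. Start with $L_0=\emptyset$, $\Psi_0=\mathrm{id}$ and $g_0=g$. Given $L_j,\Psi_j,g_j$, apply Lemma~\ref{lem:step} to $f\circ\Psi_j$, $g_j$ and an admissible $K$ whose interior contains $L_j\cup C_j\cup\Psi_j^{-1}(C_j)$. Call the results $L_{j+1},\psi_j,g_{j+1}$ and put $\Psi_{j+1}=\Psi_j\circ\psi_j$. Changes on compact sets do not affect \eqref{eq:T}, so the construction continues indefinitely.

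All later maps agree with $\Psi_j$ on $L_j$, and the interiors of the $L_j$ exhaust $\Omega$. Hence the $\Psi_j$ stabilize locally to a smooth injective symplectic map $\Psi:\Omega\to\Omega$. It is onto, because (i) gives $\Psi(L_{j+1})\supset C_j$.

By (iii) and induction, $(f\circ\Psi)\ind_{L_j}+g_j\ind_{\Omega\setminus L_j}$ has the marginals of $g$. As $g_j>0$, the marginals of $(f\circ\Psi)\ind_{L_j}$ lie below those of $g$. By monotone convergence the same is true for $f\circ\Psi$. Since $\int f\circ\Psi=\int g$, the marginals coincide.
\end{proof}

We turn to the theorems, beginning with the existence statements. Every symplectomorphism $\Phi$ of $\R^{2m}$ is a Hamiltonian diffeomorphism. Indeed, after composing with a translation we may assume $\Phi(0)=0$. The maps $z\mapsto\Phi(tz)/t$ then join $\Phi$ smoothly to a linear symplectic map, the linear symplectic group is connected, and every symplectic vector field on $\R^{2m}$ is Hamiltonian.

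\begin{proof}[Proof of existence in Theorems~\ref{thm:main} and \ref{thm:bath}]
Take $\Omega=\R^{2m}$ and $f=\rho\otimes\sigma$. For Theorem~\ref{thm:main}, use the unbounded catalyst of Lemma~\ref{lem:one} and $g=\rho'\otimes\sigma$. For Theorem~\ref{thm:bath}, use the density $g$ of Lemma~\ref{lem:bath}, which has $g_\infty=0$. In both cases Lemma~\ref{lem:main} applies, and $\Phi=\Psi^{-1}$ satisfies \eqref{eq:cat}.
\end{proof}

\begin{proof}[Proof of existence in Theorem~\ref{thm:domains}]
Put $M=X\times\R^{2k}$ and $M'=Y\times\R^{2k}$. The set $M$ has infinite volume. It is one-ended, since the complement in $M$ of the product of a compact subset of $X$ with a closed ball is connected.

We first modify the given embedding $\Phi_0:M\to M'$ so that its image has full measure. Let $(C_j)$ and $(C_j')$ be compact exhaustions of $M$ and $M'$, and let $K_0=\emptyset$. Suppose that we have an embedding $\Phi_j$ and a compact $K_j\subset M$ with $M\setminus K_j$ connected. Then $W=M'\setminus\Phi_j(K_j)$ is connected, because each of its components meets $\Phi_j(M\setminus K_j)$. Choose a relatively compact $A\subset M\setminus K_j$ with $|A|=|C_j'\cap W|$. By Lemma~\ref{lem:katok}(b), some $\psi\in\Ham(W)$ carries $\Phi_j(A)$ onto $C_j'\cap W$ up to volume $2^{-j}$. Put $\Phi_{j+1}=\psi\circ\Phi_j$. Choose $K_{j+1}$ with connected complement in $M$ and with $K_j\cup\overline A\cup C_j$ in its interior.

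The $\Phi_j$ stabilize locally to a symplectic embedding $\Phi_\infty$. Its image $\Omega$ misses at most volume $2^{-j}$ of $C_j'$ for every $j$, so $|M'\setminus\Omega|=0$. Take $\sigma$ from Lemma~\ref{lem:one} and apply Lemma~\ref{lem:main} on $\Omega$ to $f=(\rho\otimes\sigma)\circ\Phi_\infty^{-1}$ and $g=\rho'\otimes\sigma$. Then $\Phi=\Psi^{-1}\circ\Phi_\infty$ satisfies \eqref{eq:cat}.
\end{proof}

For the converse statements, the usual argument by subadditivity needs some care, because the catalyst may not have finite entropy.

\begin{lemma}\label{lem:converse}
Let $\rho,\rho'$ have finite entropies. Suppose that \eqref{eq:cat} holds for some probability density $\sigma$ and some volume-preserving embedding $\Phi$. Then the mutual information of the final state is $H(\rho')-H(\rho)$. If it vanishes and $\rho,\rho'$ are bounded, then $\rho$ and $\rho'$ are rearrangements of each other.
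\end{lemma}
\begin{proof}
Draw $(x,c)$ from $\rho\otimes\sigma$ and put $(x',c')=\Phi(x,c)$. Define
\[
Z=-\ln\rho(x),\quad Z'=-\ln\rho'(x'),\quad W=-\ln\sigma(c),\quad W'=-\ln\sigma(c').
\]
The final density at $(x',c')$ is $\rho(x)\sigma(c)$. So the mutual information is the expectation of $Z'-Z+W'-W$. The negative part of this log-likelihood ratio is integrable, and hence so is that of $W'-W$.

Let $T_j$ denote truncation to $[-j,j]$. Since $W$ and $W'$ have the same law, $T_jW'-T_jW$ has mean zero. Its positive and negative parts increase to those of $W'-W$. Thus $W'-W$ is integrable with mean zero, which proves the first claim.

If the mutual information vanishes, then $Z+W=Z'+W'$, with independent summands on each side. The characteristic function of $W$ is non-zero near the origin, so those of $Z$ and $Z'$ agree on an interval. Both variables are bounded below. Their characteristic functions therefore extend holomorphically to the upper half-plane, continuously up to the real axis, and they coincide by the reflection principle. Finally, the law of $Z$ determines $|\{\rho>t\}|=\E[e^Z\ind_{Z<-\ln t}]$.
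\end{proof}

This gives the entropy condition in Theorems~\ref{thm:main} and \ref{thm:domains}. For the embedding condition, suppose that a faithful state catalyses $\rho\to\rho'$. The final density is positive on the open set $\Phi(X\times\R^{2k})$. The projection of this set to $\R^{2n}$ is open and must lie in $\overline Y$, so it lies in $Y$. This completes the proofs of both theorems.

\begin{proof}[Proof of Corollary~\ref{cor:stairs}]
Here $|X|=a/2$ and $|Y|=\mu^2/2$. If $\mu<\mu_*$, then either the entropy decreases or, by the results quoted in Section~\ref{sec:rigidity}, the embedding condition fails.

If $\mu>\mu_*$, the embedding exists for every $k\geq1$, and $|X|<|Y|$ because $c(a)\geq\sqrt a$. For any faithful $\sigma$,
\[
\Lambda_{\rho'\otimes\sigma}(t)-\Lambda_{\rho\otimes\sigma}(t)=\int\big[\min(\sigma,t|Y|)-\min(\sigma,t|X|)\big]
\]
is positive for $0<t<\sup\sigma/|X|$. So the majorization is strict. The function $\rho\otimes\sigma$ has supremum $\sup\sigma/|X|$ outside every compact subset of $X\times\R^{2k}$, while $\rho'\otimes\sigma\leq\sup\sigma/|Y|$. Hence \eqref{eq:T} holds, and the existence proof for Theorem~\ref{thm:domains} applies with this $\sigma$.
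\end{proof}

\appendix
\section{The construction of the two catalysts}
Let $\rho,\rho'$ be states with finite entropies and $\Delta=H(\rho')-H(\rho)>0$. Define
\begin{align}
d(v)=\Lambda_{\rho'}(e^{-v})-\Lambda_\rho(e^{-v}),\qquad v\in\R .
\end{align}
Let $Z=-\ln\rho(x)$ with $x$ drawn from $\rho$, and let $\xi$ be an independent exponential variable of mean one. Then $\Lambda_\rho(e^{-v})=\E\min(1,e^{Z-v})=\Pr[Z+\xi>v]$. Hence $d$ is bounded and integrable, with $\int d=\Delta$. For any faithful $\sigma$ and any family of densities $\rho_c$, the density $g(x,c)=\rho_c(x)\sigma(c)$ satisfies
\begin{align}\label{eq:cond}
\Lambda_g(t)=\int\sigma(c)\,\Lambda_{\rho_c}\big(t/\sigma(c)\big)\,dc .
\end{align}
Taking the product with a catalyst thus convolves $d$ with the law of $-\ln\sigma$.

\begin{lemma}\label{lem:one}
For every $k\geq1$ there is a smooth, unbounded, faithful state $\sigma$ on $\R^{2k}$ such that $\Lambda_{\rho\otimes\sigma}(t)<\Lambda_{\rho'\otimes\sigma}(t)$ for all $t>0$.
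\end{lemma}
\begin{proof}
We first find a smooth positive probability density $a$ on $\R$ with $a*d>0$ everywhere. This step is the smoothing argument of Ruzsa and Sz\'ekely \cite{RS}, which Pomatto, Strack and Tamuz \cite{PST} applied to stochastic dominance.

Let $\gamma$ be a centred Gaussian density, so wide that $e=\gamma*d/\Delta-\gamma$ has $\Vert e\Vert_1<1/2$. Put
\[
b=\gamma*\sum_{j\geq0}(2|e|)^{*j},
\]
where the term $j=0$ is the point mass at zero. Then $b$ is positive and integrable, and $b*|e|\leq b/2$. Since $\gamma*\gamma\geq\gamma/\sqrt2$, we also have $b*\gamma\geq b/\sqrt2$. Therefore
\[
b*\gamma*d/\Delta=b*\gamma+b*e\geq\Big(\tfrac1{\sqrt2}-\tfrac12\Big)b>0 .
\]
Let $a$ be $b*\gamma$, normalized. On the phase plane with coordinates $(q,p)$, define
\begin{align}
\sigma(q,p)=\exp\Big(-q-\frac{\pi p^2e^{-2q}}{a(q)^2}\Big).
\end{align}
This function is smooth, positive and unbounded, and its integral over $p$ is $a(q)$. Under $\sigma$, the variable $\zeta=pe^{-q}/a(q)$ is independent of $q$, and $-\ln\sigma=q+\pi\zeta^2$. By \eqref{eq:cond},
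\[
\Lambda_{\rho'\otimes\sigma}(e^{-u})-\Lambda_{\rho\otimes\sigma}(e^{-u})=\E\,(a*d)(u-\pi\zeta^2)>0 .
\]
For $k>1$, take the product with a Gaussian on $\R^{2k-2}$. This preserves the inequality, again by \eqref{eq:cond}.
\end{proof}

For a Gaussian catalyst the product $\rho'\otimes\sigma$ need not be majorized by $\rho\otimes\sigma$. We use a correlated target instead, in which the system is more spread out whenever the energy of the bath is atypical.

\begin{lemma}\label{lem:bath}
Under the hypotheses of Theorem~\ref{thm:bath}, let $k$ be large and let $\sigma$ be a Gaussian density on $\R^{2k}$. Then $\rho\otimes\sigma$ strictly majorizes a continuous positive density $g$ that has marginals $\rho',\sigma$ and tends to zero at infinity.
\end{lemma}
\begin{proof}
By \eqref{eq:tails} there are $\theta_0<1$ and $0<t_0<\sup\rho'$ with $\Lambda_\rho\leq\theta_0\Lambda_{\rho'}$ on $(0,t_0]$. Put $\lambda=\Lambda_{\rho'}(t_0)<1$ and $\nu=\min(\rho',t_0)/\lambda$. This is a probability density with $\sup\nu=t_0/\lambda$. For $0<t\leq\sup\nu$, concavity gives
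\[
\Lambda_\nu(t)=\Lambda_{\rho'}(\lambda t)/\lambda>\Lambda_\rho(\lambda t)/\lambda\geq\Lambda_\rho(t).
\]
So $\rho$ strictly majorizes $\nu$, and in particular $\sup\nu<\sup\rho$. The function $d_1(v)=\Lambda_\nu(e^{-v})-\Lambda_\rho(e^{-v})$ is non-negative, and it is positive when $e^{-v}<\sup\rho$.

Choose $I=[-v_0,v_0]$ so large that $e^{-v_0}\leq t_0$, $e^{v_0}\geq2\sup\rho'$ and $\int_Id>0$. Then also $\int_Id_1>0$. Next choose $R$ so large that $\theta=1-1/(\lambda R^2)$ is at least $\max(\theta_0,1/2)$ and
\[
d_0(v)=\big[\theta\Lambda_{\rho'}(e^{-v})-\Lambda_\rho(e^{-v})\big]\ind_I(v)
\]
has positive integral. None of these choices depends on $k$.

Write $\sigma(c)=\sigma_0e^{-E(c)}$, where $\sigma_0=\max\sigma$. Under $\sigma$, the variable $E$ has the density $p_k(x)=x^{k-1}e^{-x}/(k-1)!$, with mean and variance $k$. Let $\chi_k(x)$ be $0$ for $|x-k|\leq R\sqrt k$, $1$ for $|x-k|\geq2R\sqrt k$, and linear in between. By Chebyshev's inequality, $\epsilon_k=\E\chi_k(E)\leq R^{-2}$. Define
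\begin{align}
\rho_k=\frac{\rho'-\epsilon_k\nu}{1-\epsilon_k},\qquad
g(x,c)=\sigma(c)\big[(1-\chi_k(E(c)))\,\rho_k(x)+\chi_k(E(c))\,\nu(x)\big].
\end{align}
We have $\theta\rho'\leq\rho_k\leq2\rho'$ and $\nu\leq\rho'/\lambda$. So $g$ is continuous and positive and tends to zero at infinity. Its marginals are $\rho'$ and $\sigma$.

Where $\chi_k=1$ we have $g\leq\sigma_0\sup\nu$, and elsewhere $E\geq k-2R\sqrt k$. Hence $\sup g<\sigma_0\sup\rho$ for large $k$. It therefore suffices to show that $\Lambda_g(t)>\Lambda_{\rho\otimes\sigma}(t)$ for all $t=\sigma_0e^{-u}$ with $e^{-u}<\sup\rho$.

For every $v$ we have $\Lambda_{\rho_k}(e^{-v})-\Lambda_\rho(e^{-v})\geq d_0(v)$. On $I$ and for $v>v_0$ this follows from $\Lambda_{\rho_k}\geq\theta\Lambda_{\rho'}$. For $v<-v_0$ it follows from $\Lambda_{\rho_k}(e^{-v})=1$. The quantity $\Lambda$ is concave in the density, so \eqref{eq:cond} gives
\begin{align}\label{eq:bath}
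\Lambda_g(t)-\Lambda_{\rho\otimes\sigma}(t)\geq\E\big[(1-\chi_k(E))\,d_0(u-E)+\chi_k(E)\,d_1(u-E)\big].
\end{align}
If $|u-k|>2R\sqrt k+v_0$, the first term vanishes identically. The second is non-negative, and it is positive for $E$ close to zero.

For the remaining $u$, we have $p_k(u-v)/p_k(u)\to1$ and $\chi_k(u-v)-\chi_k(u)\to0$ as $k\to\infty$, uniformly in $u$ and in $v\in I$. The right-hand side of \eqref{eq:bath} is then at least
\[
p_k(u)\Big[\min\Big(\int d_0,\ \int_Id_1\Big)-o(1)\Big],
\]
which is positive for large $k$.
\end{proof}

\end{document}
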